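# Exact Minimax Trend Estimation and Variable Selection by ARMA Fitting in Semiparametric Time Series Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semiparametric time series regression is usually fitted by choosing basis functions, a smoothing parameter, and a model for the errors. We show that the first two choices can be dispensed with. We omit the trend and fit a regression with ARMA errors by least squares, with free initial values and a bound on the gain of the prewhitening filter. One information criterion, slightly heavier than BIC, selects the order and the variables. The trend is then read off the fitted filter. Suppose that the errors are Gaussian with geometrically decaying dependence, and that the covariates are exogenous, stationary and Gaussian. Then this estimator attains Pinsker's exact minimax bound, in probability, on every Sobolev ball of integer order. With a somewhat larger penalty, it also matches with leading constant one any linear filter with few pass bands whose risk lies in a stated polynomial range. The regression estimator has the oracle property for every trend of bounded variation, also under Gaussian fractional ARIMA errors.

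## 1. Introduction

Slow movements in a time series can be described in two ways. Nonparametric regression treats them as an unknown deterministic function. The Box–Jenkins tradition treats them as serial dependence, fits an ARMA or ARIMA model, and extracts the components by Wiener–Kolmogorov filtering (see, e.g., Hillmer and Tiao [1]). Data distinguish the two descriptions poorly, and this is normally regarded as an obstacle to smoothing (see Opsomer et al. [2]).

For regression with a trend and correlated errors, You and Chen [3] constructed a semiparametric generalized least squares estimator. Kato and Shiohama [4] expanded the trend in basis functions, prewhitened by an autoregression, and used information criteria to select the variables, the basis and the smoothing parameter together. Their theory assumes that the trend is exactly a finite combination of the basis functions, and their criteria are compared by simulation. They left efficient estimation under long-range dependence open. Shao and Yang [5] selected ARMA orders from spline residuals, and Caron Parte et al. [6] studied penalties under short and long memory. Hidalgo and Robinson [7] obtained efficiency under long memory when there is no nonparametric trend.

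For a nonparametric trend, the benchmark is the exact minimax bound of Pinsker [8] and Nussbaum [9]. In white noise it is attained adaptively by block shrinkage, which also matches the best monotone filter (Efromovich and Pinsker [10], Cavalier and Tsybakov [11]). Goldenshluger and Nemirovski [12] and Ostrovsky et al. [13] adapted to filters of unknown structure, again in white noise, with logarithmic factors in the risk bounds. All these estimators were designed for the purpose. General model selection tools do less well. Choosing basis functions by BIC loses a logarithmic factor (see Yang [14]). Choosing the scale of a stochastic trend by likelihood can miss the best rate (Wahba [15], Szabó et al. [16]).

We show that a single criterion of BIC type can nevertheless do the whole job posed in [4], provided that the trend is *left out of the model*. The selected ARMA model absorbs the trend. The short lags of its filter estimate the error process, and the usual signal extraction formula then recovers the trend. For Gaussian errors with geometrically decaying dependence, the result attains Pinsker's constant. It also satisfies an oracle inequality with leading constant one over filters whose pass bands are unknown. To our knowledge, neither property was known for ARMA fitting. We also know of no other estimator with the second property under errors of unknown spectrum.

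The main step converts optimality for prediction into optimality for smoothing. If some filter smoothed better than the fitted model, it could be merged into that model at a small *additive* cost in order, and the criterion would decrease. Related ideas appear in learning theory. Gopalan et al. [17] deduce optimality under other losses from calibration, and Błasiok et al. [18] deduce calibration from near-optimality among slightly larger networks.

Sections 2.1–2.3 give the model, the criterion and the estimators, and Section 2.4 states the theorems. Section 3 contains examples and Section 4 discusses limitations. All proofs are in the appendix.

## 2. Estimation Procedures

This section defines the procedure and states its properties.

### 2.1. The Model

We observe
$$y_i=\mu_i+\beta'x_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
or $y=\mu+X\beta+\varepsilon$, with $x_i\in\mathbb R^d$. The main case is $\mu_i=\alpha(i/n)$, but $\mu$ may be any deterministic vector depending on $n$. The vector $\beta$, its support $S_0$, and the laws of the errors and covariates are fixed. We use the following assumptions.

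**(A.1)** $\varepsilon_i=\sum_{l\ge0}\psi_lz_{i-l}$, where $\psi_0=1$, $\sum\psi_l^2<\infty$, and the $z_i$ are i.i.d. $N(0,\sigma^2)$. The function $A(\zeta)=1/\sum\psi_l\zeta^l$ is analytic in the unit disc, and $\sup|A|<M$ there for a known constant $M$.

**(A.2)** $A$ is analytic and has no zeros in a neighbourhood of the closed unit disc.

**(B.1)** $\{x_i\}$ is a centred stationary Gaussian process independent of $\{z_i\}$. The eigenvalues of its spectral density matrix are bounded away from zero and infinity.

Assumption (A.1) allows long memory. Assumption (A.2) holds for all causal invertible ARMA errors and is needed only for trend estimation.

We regard a function $g$ on the unit circle also as a function of $\lambda=\arg\zeta$. Its mean is $\int g$ and its Fourier coefficients are $g_l$. With $L$ the lag operator, put $g(L)=\sum g_lL^l$ and $T(g)=(g_{i-l})_{i,l=1}^n$. Thus $\varepsilon$ has covariance matrix $\sigma^2T(f)$, where $f=|A|^{-2}$.

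### 2.2. ARMA Prewhitening and the Information Criterion

A *fit of order $k$* consists of a set $S$ of variables, a vector $\tilde\beta$ supported on $S$, real polynomials $\phi,\theta$ of degree at most $k$ with $\phi(0)=\theta(0)=1$, and residuals $e\in\mathbb R^n$ such that
$$\phi(L)(y_i-\tilde\beta'x_i)=\theta(L)e_i,\qquad k<i\le n.\tag{2.2}$$
The initial values $e_1,\dots,e_k$ are free. The fit is *admissible* if $k\le\sqrt n$ and the filter $W=\phi/\theta$, in lowest terms, satisfies $|W|\le M$ on the closed unit disc.

The fitted spectrum is therefore bounded below, but it may have arbitrarily high peaks. The roots of $\phi$ are unrestricted. So are common factors of $\phi$ and $\theta$, which contribute exponential terms through the initial values.

The criterion is
$$\mathrm{IC}=n\log(\|e\|^2/n)+C_n(k+|S|),\tag{2.3}$$
where the penalty satisfies the following condition.

**(C.1)** $C_n/\log n\to\infty$ and $C_n=n^{o(1)}$.

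For instance, one may take $C_n=\log n\,\log\log n$.

### 2.3. An Estimation Algorithm

*Step 1.* Choose, measurably, an admissible fit whose IC is within 1 of the infimum. Keeping its order, polynomials and variables, refit the regression coefficients and initial values by linear least squares. Denote the result by $\hat S,\hat\beta,\hat W,\hat e$.

*Step 2.* Put $\tau=\lceil\log^2n\rceil$. Let $\hat A$ be the Taylor polynomial of $\hat W$ of degree $\tau$, and let $\hat f=|\hat A|^{-2}$. If $\hat A$ vanishes on the circle, set $\hat f=1$.

*Step 3.* Estimate the trend by
$$\hat\mu=y-X\hat\beta-T(\hat f)\,T(\hat W)'\hat e.\tag{2.4}$$

The last term is the Wiener–Kolmogorov estimate of $\varepsilon$. It multiplies the data by the fitted inverse covariance of the whole series and then by the estimated covariance of the errors.

### 2.4. Sampling Properties

We measure the cost of describing trend and errors by one ARMA equation by
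$$K_n=\inf\Big\{\sigma^{-2}\|b\|^2+n\int|W/A-1|^2+(k+1)C_n\Big\}.\tag{2.5}$$
The infimum is over admissible $k,\phi,\theta$ and over $b\in\mathbb R^n$ with $\theta(L)b_i=\phi(L)\mu_i$ for $k<i\le n$. Write $z=(z_1,\dots,z_n)'$.

**Theorem 2.1.** *Assume (A.1), (B.1), (C.1), and $K_n=O(\sqrt n)$. Then*

1. *$n\log(\|\hat e\|^2/\|z\|^2)=O_p(K_n)$;*
2. *$P(\hat S=S_0)\to1$;*
3. *$\sqrt n(\hat\beta_{S_0}-\beta_{S_0})\to N(0,\sigma^2\Sigma_0^{-1})$ in distribution, where $\Sigma_0=\operatorname{Var}\{A(L)x_{i,S_0}\}$.*

*The condition $K_n=O(\sqrt n)$ holds if $\mu_i=\alpha(i/n)$ with $\alpha$ of bounded variation and $A=(1-\zeta)^\gamma A_0$, where $0\le\gamma<1/2$ and $A_0$ satisfies (A.2).*

Since $T(f)^{-1}\le T(A)'T(A)$, the covariance in part 3 cannot be improved by generalized least squares with $\mu$, $f$ and $S_0$ known. This answers the efficiency question of [4] for Gaussian fractional ARIMA errors and covariates satisfying (B.1).

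Next we compare $\hat\mu$ with linear smoothers. A *filter* is an even measurable function $F$ of $\lambda$ with values in $[0,1]$. A function is *rational of order $j$* if it is a ratio of real polynomials of degree at most $j$ in $\cos\lambda$, with positive denominator.

Let $\tilde\mu$ be any continuation of $\mu$ to $\mathbb Z$. We require it to be square summable, except that polynomial growth suffices when $F$ is rational. The risk of the filter is its squared bias plus its variance:
$$R(F,\tilde\mu)=\|\tilde\mu-F(L)\tilde\mu\|_{\ell^2(\mathbb Z)}^2+n\sigma^2\int F^2f.\tag{2.6}$$
Both $F$ and $\tilde\mu$ may be chosen with knowledge of $\mu$ and of the error law.

**Theorem 2.2.** *Assume (A.1), (A.2), (B.1) and (C.1). Suppose that $K_n=O(\rho_n)$, where $n^\eta\le\rho_n=O(\sqrt n)$ for some $\eta>0$. Then $\|\hat\mu-\mu\|^2=O_p(\rho_n)$.*

*If, moreover, $F_n$ is a rational filter of order $j_n\le\rho_nn^{-\eta}$ with $R(F_n,\tilde\mu)=O(\rho_n)$, then*
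$$\|\hat\mu-\mu\|^2\le R(F_n,\tilde\mu)+O_p\Big(\rho_n\sqrt{\log n/C_n}\Big).\tag{2.7}$$

The remainder is $o_p(\rho_n)$. The next two theorems are consequences in which $K_n$ no longer appears.

For an integer $s\ge1$ and $Q>0$, let $\mathcal W(s,Q)$ be the Sobolev ball $\{\alpha:\int_0^1(\alpha^{(s)})^2dt\le Q\}$, with no boundary conditions. Let $\omega^2=\sigma^2/A(1)^2$ be the long-run variance. Pinsker's bound for the total squared error is
$$P_n=\{(2s+1)Qn\}^{1/(2s+1)}\Big\{\frac{s\,\omega^2}{\pi(s+1)}\Big\}^{2s/(2s+1)}.$$

**Theorem 2.3.** *Assume (A.1), (A.2), (B.1) and (C.1), and let $\mu_i=\alpha(i/n)$. For every $s$, $Q$ and $\epsilon>0$,*
$$\sup_{\alpha\in\mathcal W(s,Q)}P\{\|\hat\mu-\mu\|^2>(1+\epsilon)P_n\}\to0.\tag{2.8}$$
*Conversely, every estimator $\check\mu$, even one that knows $s$, $Q$, $\beta$ and the error law, satisfies*
$$\sup_{\alpha\in\mathcal W(s,Q)}P\{\|\check\mu-\mu\|^2>(1-\epsilon)P_n\}\to1.\tag{2.9}$$

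The converse follows Pinsker's argument and is included for completeness. The last theorem concerns individual means and filters that need not be rational.

**Theorem 2.4.** *Assume (A.1), (A.2), (B.1), (C.1), and $C_n/\log^3n\to\infty$. Let $\|\tilde\mu\|_{\ell^2}\le n^{c_0}$ for a fixed $c_0>0$. Let $F_n$ be any filter that is monotone on each of $J_n$ intervals partitioning $[-\pi,\pi]$. If, for some $\eta>0$,*
$$R_n:=R(F_n,\tilde\mu)+J_nn^\eta\le n^{1/2-\eta},$$
*then $\|\hat\mu-\mu\|^2\le(1+o_p(1))R_n$.*

The competitors include Hodrick–Prescott, Butterworth, ideal low-pass and ideal band-pass filters, with any tuning.

## 3. Examples

### 3.1. How a Trend Is Absorbed

Take white errors and the exponential smoothing filter
$$V_\nu(\zeta)=\frac{1-\zeta}{1-(1-\nu)\zeta}.\tag{3.1}$$
For $\alpha\in\mathcal W(1,Q)$, the three terms of (2.5) are $O(1/(n\nu^2))$, $O(n\nu)$ and $2C_n$. Hence $K_n=O(n^{1/3})$. By Theorem 2.1, omitting the trend loses only $O_p(n^{1/3})$ in log likelihood.

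One pole and one zero here do the work of about $n\nu$ basis functions. The sum of squares charges a constant for each of these degrees of freedom, whereas basis selection would charge $C_n$ for each. This is why no logarithm is lost.

### 3.2. Cycles of Unknown Frequency

Let $\mu_i=\sum_{l=1}^m\alpha_l(i/n)\cos(\lambda_li+\varphi_l)$, with $m$ and the amplitudes $\alpha_l\in\mathcal W(s,Q)$ fixed. Extend the amplitudes to compactly supported Sobolev functions. Let $F_n$ be the indicator of the arcs of half-length $\nu=n^{-2s/(2s+1)}$ around the points $\pm\lambda_l$. By (P.15) below, its risk is $O(\nu^{-2s}n^{1-2s}+n\nu)$. Under the assumptions of Theorem 2.4,
$$n^{-1}\|\hat\mu-\mu\|^2=O_p(n^{-2s/(2s+1)}).$$
The frequencies may depend on $n$ and need not be separated.

### 3.3. A Damped Sinusoid

The simulations in [4] use $\alpha(t)=\exp(-3t)\sin(3\pi t)$ and AR(1) errors. The sampled trend is annihilated by $q(L)$ for a quadratic $q$ with $q(0)=1$. Taking $\phi=qA$, $\theta=q$ and $b=0$ gives $K_n\le4C_n$. Theorem 2.2 then yields $n^{-1}\|\hat\mu-\mu\|^2=O_p(n^{-1+\eta})$ for every $\eta>0$.

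## 4. Concluding Remarks

Under (A.1), (A.2), (B.1) and (C.1), an ARMA regression with no trend term selects the right variables, estimates their coefficients efficiently, and yields an exactly minimax trend estimator. It uses no basis and no smoothing parameter.

The results have several limits. They assume Gaussian data and a known bound $M$, and they control the loss in probability. The penalty must exceed that of BIC by a diverging factor, so BIC itself is not covered. Under long memory we prove only Theorem 2.1, and sharp trend estimation would require a different Step 2. Finally, Step 1 is a nonconvex minimization, and we make no claim about its computational cost or about finite samples.

## Appendix

## Proofs

By scale equivariance we take $\sigma=1$. Constants $c,C$ do not depend on $n$, on the order, or on $\mu$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We drop the hats from the selected $k,\phi,\theta,W,e$.

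For power series, $T$ is lower triangular and multiplicative. Hence $\varepsilon=T(A)^{-1}z+\xi$, where $\xi$ depends only on $\{z_i:i\le0\}$. For any fit put $\delta=\tilde\beta-\beta$ and $V=W/A$. Equation (2.2) says that, for a vector $w$ supported on the first $k$ coordinates,
$$e=T(W)\varepsilon+b,\qquad b=T(W)(\mu-X\delta)+T(\theta)^{-1}w.\tag{P.1}$$
Consequently
$$r:=e-z=T(V-1)z+T(W)\xi+b.\tag{P.2}$$
The entries of $T(W)$ and $b$ are polynomials of degree $O(n)$ in the $3k+d$ parameters $(\phi,\theta,w,\delta)$.

**Lemma A.1.** *Let a matrix $H$ and a vector $v$, of dimensions $O(n)$, have entries that are polynomials of degree $O(n)$ in $D$ real parameters, $1\le D\le n$. Let $Z$ be a standard Gaussian vector and $\ell=D\log n$. With probability at least $1-Cn^{-2}$, for all parameter values,*
$$|v'Z|\le C\|v\|\sqrt\ell,\qquad |Z'HZ-\operatorname{tr}H|\le C(\|H\|_F\sqrt\ell+\|H\|\ell),\tag{P.3}$$
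$$\Big|\,\|HZ+v\|-(\|H\|_F^2+\|v\|^2)^{1/2}\Big|\le C\|H\|\sqrt\ell,\tag{P.4}$$
*whenever the dimensions match.*

*Proof.* By Warren's theorem [19], in the form given in [20], $m\ge D$ polynomials of degree at most $q$ in $D$ variables take at most $(Cqm/D)^D$ sign patterns in $\{-,0,+\}^m$.

Apply this to the polynomials $v_i$ and $v_i^2-l^2n^{-20}\|v\|^2$, $0\le l\le n^{10}$. There are at most $n^{CD}$ patterns, and each determines $v/\|v\|$ to within $n^{-10}$ in every coordinate. The same holds for $H/\|H\|_F$. Choose one representative of each pattern. The Gaussian tail bound, the Hanson–Wright inequality and a union bound give (P.3) for the representatives. On the event $\|Z\|^2\le Cn$ it extends to all parameters.

For (P.4), expand the square and apply (P.3) to $H'H$ and $H'v$. Use $\|H'H\|_F\le\|H\|\|H\|_F$ and $\|H'v\|\le\|H\|\|v\|$. ∎

We use this lemma conditionally on variables independent of $Z$, for $O(\tau)$ families at each order $k\le\sqrt n$. By a union bound, its conclusions may therefore be evaluated at the selected parameters, with $\ell=(k+1)\log n$.

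**Lemma A.2.** *Under the assumptions of Theorem 2.1, the selected fit satisfies*
$$\big|\|e\|^2-\|z\|^2\big|+\|r\|^2+(k+1)C_n+\|T(W-A)\|_F^2+n\|\delta\|^2=O_p(K_n).$$

*Proof.* We first show that, with probability tending to one, every admissible fit satisfies
$$\|e\|^2\ge\|z\|^2+\tfrac12\|r\|^2-C(k+1)\log n.\tag{P.5}$$
Condition on $X$ and $\xi$, and write (P.2) as $r=Hz+v$. The matrix $H$ is strictly lower triangular, with $\|H\|_F\le C\sqrt n$. For fixed parameters, therefore, $\exp(-z'r/2-\|r\|^2/8)$ has mean one, and
$$P\{-z'r>\|r\|^2/4+2t\}\le\exp(-t).$$
Among admissible parameters with $\|v\|\le n^2$, compare each entry of $(H,v)$ with a grid of mesh $n^{-10}$. Warren's theorem gives $n^{C(k+1)}$ representatives. A union bound proves (P.5) for these parameters on the event $\|z\|^2\le2n$. If $\|v\|>n^2$, then $\|r\|\ge4\|z\|$ on that event, and (P.5) is immediate.

Now take $k^*,W^*,b^*$ attaining (2.5) within a factor 2. The residuals $e_i^*=W^*(L)\varepsilon_i+b_i^*$ define an admissible fit with $\tilde\beta=\beta$. The sequence $r^*=e^*-z$ is predictable, so $\mathrm E(z'r^*)^2=\mathrm E\|r^*\|^2\le2K_n$. Hence $\|e^*\|^2=\|z\|^2+O_p(K_n)$. Comparing criteria gives
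$$\|e\|^2\le\|e^*\|^2\exp\frac{(k^*+d-k)C_n+1}{n}\le\|z\|^2+O_p(K_n)-kC_n/4.$$
With (P.5) and (C.1), this bounds the first three terms. In particular $\ell=o_p(K_n)$.

The covariance of $T(A)^{-1}z$ is at least $M^{-2}I$. On an enlarged probability space this vector equals $M^{-1}Z+Z_1$, with $Z$ standard Gaussian and independent of $(Z_1,\xi,X)$. Apply (P.4) to $r$ with $H=M^{-1}T(W-A)$. This bounds the fourth term.

Finally, condition on $\{z_i\}$ and write $X$ as a linear image of a standard Gaussian vector $Z$. By (B.1) and $W(0)=1$, the map $Z\mapsto T(W)X\delta$ has operator norm at most $C\|\delta\|$ and Frobenius norm at least $c\sqrt n\|\delta\|$. Thus (P.4) gives $\|r\|\ge(c\sqrt n-C\sqrt\ell)\|\delta\|$. ∎

**Lemma A.3.** *Assume (A.1) and (C.1). Let $U$ be a ratio of real polynomials of degree at most $j=o(\sqrt n)$, with $U(0)=1$ and $|U|^2\le\kappa_n\to1$ on the closed disc. For any continuation $\tilde\mu$ of polynomial growth,*
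$$K_n\le C\{\|U(L)\tilde\mu\|^2+n(\kappa_n-1)+jC_n+N_n\}.$$
*Here $N_n=\tau C_n$ under (A.2), and $N_n=n^{1/3+o(1)}$ for the fractional errors of Theorem 2.1.*

*Proof.* Suppose that $a$ is a ratio of polynomials of degree at most $m=o(\sqrt n)$, with $a(0)=1$, such that $a\to A$ uniformly on the disc and
$$n\int|a/A-1|^2+(m+1)C_n\le CN_n.$$
Then $W=Ua$ is admissible for large $n$. Take $b_i=W(L)\tilde\mu_i$ in (2.5). The claim follows from $W/A-1=U(a/A-1)+(U-1)$ and $\int|U-1|^2=\int|U|^2-1$.

Under (A.2), let $a$ be the Taylor polynomial of $A$ of degree $\tau$. Its error is smaller than every power of $1/n$.

In the fractional case treat $A_0$ in the same way, and replace $(1-\zeta)^\gamma$ by $g=\{1-(1-\nu)\zeta\}^\gamma$ with $\nu=n^{-2/3}$. On the circle,
$$|g/(1-\zeta)^\gamma-1|\le C\min\{\nu/|\lambda|,(\nu/|\lambda|)^\gamma\},$$
and the mean square of the right side is $O(\nu)$.

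Substitute $\zeta=(t+p)/(1+pt)$ with $p=1-\sqrt\nu$. This map preserves the unit disc. It sends $|t|\le1+\sqrt\nu/4$ into the disc with diameter $[-2,1+\nu/4]$, where $g$ is analytic and bounded. So the Taylor polynomial of $g$ in $t$ of degree $\lceil\tau/\sqrt\nu\rceil$ has error smaller than every power of $1/n$ on the unit disc. Multiply the two approximants and normalize at zero. This gives $a$ with $N_n=n\nu+\tau C_n/\sqrt\nu$. ∎

*Proof of Theorem 2.1.* Part 1 follows from Lemma A.2. The same lemma gives $\delta\to0$, so $\hat S\supseteq S_0$ with probability tending to one.

Put $r_0=r+T(W)X\delta$. Then $\|r_0\|^2=O_p(K_n)$, and for fixed parameters $r_0$ does not involve $X$. With $S=\hat S$, the normal equations are
$$X_S'T(W)'T(W)X_S\,\delta_S=X_S'T(A)'z+X_S'v,\qquad v=T(W-A)'z+T(W)'r_0.$$
By (P.4), both $\|v\|$ and $\|T(W-A)X\|_F$ are $O_p(\sqrt{K_n})$. By (P.3), conditionally on $\{z_i\}$,
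$$X'v=O_p(\sqrt{K_n\ell})=o_p(\sqrt n).$$
The $i$th row of $T(A)X$ differs from $A(L)x_i$ by a term whose mean square tends to zero as $i\to\infty$. By ergodicity, the Gram matrices of $T(A)X$ and $T(W)X$, divided by $n$, both tend to $\operatorname{Var}\{A(L)x_i\}$, which is positive definite. Given $X$, the vector $X'T(A)'z$ is Gaussian. It follows that
$$\|X\delta\|=O_p(1).\tag{P.6}$$

Replace $(\hat S,\hat\beta)$ by $(S_0,\beta)$, keeping $\phi,\theta,w$. This increases $\|e\|^2$ by $\|T(W)X\delta\|^2=O_p(1)$. If $\hat S\ne S_0$, it lowers the penalty by at least $C_n$. This proves part 2, and the normal equations then give part 3.

For the last assertion, continue $\mu$ by constants and take $U=V_\nu$ from (3.1), with $\nu=n^{-1/2}$. Then $\sup|U|=2/(2-\nu)$. By Young's inequality, $\|U(L)\tilde\mu\|^2\le\nu^{-1}\|(1-L)\tilde\mu\|_{\ell^1}^2=O(\sqrt n)$. Lemma A.3 completes the proof. ∎

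From now on (A.2) holds. Let $a$ be the Taylor polynomial of $A$ of degree $\tau$, and put $\tilde f=|a|^{-2}$. For large $n$, $a$ has no zeros in the closed disc and $\|\tilde f-f\|_\infty\le n^{-10}$. The next lemma is deterministic. It records what follows from the fact that raising the order by $J$ cannot improve IC by more than 1.

**Lemma A.4.** *Suppose that $k+J\le\sqrt n$, and put $\Lambda=\|e\|^2(JC_n+1)/n$.*

*(a) Let $q$ be a nonzero real polynomial of degree at most $J$. If $(\theta q)(L)v_i=0$ for $k+J<i\le n$, then $(e'v)^2\le\Lambda\|v\|^2$.*

*(b) There are $\eta_0,t_0>0$, depending only on $A$ and $M$, for which the following holds when $n$ is large. Let $B$ be rational of order $J-2\tau$, with $|B|\le1+\eta_0$. Put $h=\tilde f(\tilde f|W|^2-B)$ and suppose that $\int h\le\eta_0M^{-2}$. Then*
$$e'T(h)e-\|e\|^2\int h\le2t\,e'T(h^2)e+\Lambda/t,\qquad0<t\le t_0.$$

*Proof.* (a) If $q(0)\ne0$, normalize so that $q(0)=1$. For every real $t$, the polynomials $(\phi q,\theta q)$ and residuals $e-tv$ form an admissible fit of order $k+J$. Minimize over $t$, compare criteria, and use $\log(1-x)\le-x$.

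If $q(0)=0$, apply this to $q+\epsilon$ and let $\epsilon\to0$. The banded matrix defining the recursion has full row rank for every nonzero polynomial, so its kernel varies continuously.

(b) Write $\phi=g\phi_0$ and $\theta=g\theta_0$, where $\phi_0,\theta_0$ are coprime and all three factors equal 1 at zero. By admissibility, $\theta_0$ has no zeros in the closed disc. By the Fejér–Riesz theorem, $B=p/|q|^2$, where $p$ is a cosine polynomial, $q(0)=1$, and $q$ has no zeros in the closed disc. Put $D=a^2q$, which has degree at most $J$.

The function $h$ is bounded by a constant, so $|th|\le1/2$ for small $t_0$. Then
$$|\theta_0D|^2(1+th)=|\theta_0D|^2+t|\phi_0q|^2-t|\theta_0a|^2p$$
is a positive cosine polynomial of degree at most $k-\deg g+J$. Factor it as $\kappa|\theta_1|^2$, where $\theta_1(0)=1$ and $\theta_1$ has no zeros in the closed disc. The function $G=\theta_0D/\theta_1$ satisfies
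$$|G|^2=\frac{\kappa}{1+th},\qquad\kappa=\exp\int\log(1+th)\le1+t\int h.$$
The polynomials $(\phi D,g\theta_1)$ and residuals $T(G)e$ form a fit of order $k+J$, whose filter is $WG$.

To check admissibility, fix $M_1$ with $\sup|A|<M_1<M$. Choose $\eta_0$ so that $M_1^2\tilde f\ge1+2\eta_0$ for large $n$. At points of the circle where $|W|\ge M_1$, we have $h\ge\eta_0M^{-2}\ge\int h$, so $|G|\le1$. At the other points, $|WG|\le M_1(1+Ct)\le M$ for small $t_0$. The maximum principle extends the bound to the disc.

Finally,
$$\|T(G)e\|^2\le e'T(|G|^2)e\le\kappa\,e'T(1-th+2t^2h^2)e.$$
Comparing criteria and using $\log(1+x)\le x$ gives
$$0\le nt\int h+\frac n{\|e\|^2}\{-t\,e'T(h)e+2t^2e'T(h^2)e\}+JC_n+1,$$
which is the assertion. ∎

We also need a standard estimate for Toeplitz products. Put $[g]^2=\sum|l||g_l|^2$, and let $\Pi$ project $\ell^2(\mathbb Z)$ onto coordinates $1,\dots,n$. Then
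$$n\int|g|^2-\|T(g)\|_F^2=\|\Pi g(L)(I-\Pi)\|_F^2\le[g]^2.\tag{P.7}$$
Hence $T(g_1g_2)-T(g_1)T(g_2)=\Pi g_1(L)(I-\Pi)g_2(L)\Pi$ has nuclear norm at most $[g_1][g_2]$. Also $[g_1g_2]\le\|g_1\|_\infty[g_2]+\|g_2\|_\infty[g_1]$, since $[g]^2$ is the mean squared difference quotient of $g$.

For a fixed number of bounded functions with $[g_i]^2\le N$, it follows that
$$T(g_1)\cdots T(g_m)=T(g_1\cdots g_m)+Y,\qquad|\operatorname{tr}Y|+\|Y\|_F^2\le CN.\tag{P.8}$$
By Kronecker's theorem, the Hankel operators of a rational function $g$ of degree $m$ have rank $O(m)$. Their norms are at most $\|g\|_\infty$, so $[g]^2\le Cm\|g\|_\infty^2$. Thus (P.8) applies to $W$, $\overline W$, $f$, $1/A$ and a rational filter of order $j$, with $N=C(k+j+1)$.

*Proof of Theorem 2.2.* Write $\rho=\rho_n$, $F=F_n$, $j=j_n$ and $\Delta=\rho\sqrt{\log n/C_n}$. By Lemma A.2, $\ell+\sqrt{\rho\ell}=O_p(\Delta)$. By (C.1), terms of order $\rho n^{-\eta/2+o(1)}$ are $o(\Delta)$.

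We have $k+j+\tau=o_p(\sqrt n)$, so the order restriction in Lemma A.4 holds below with probability tending to one. When using that lemma we interchange $f$ and $\tilde f$. This costs $o_p(1)$, because the vectors involved have norm $O_p(\sqrt n)$.

*Step 1: preliminary bounds.* Under (A.2), $\|\xi\|=O_p(1)$ and $\|V\|_\infty\le C$. Put $h_0=f(f|W|^2-1)$, so that $|h_0|\le C|W-A|$. Apply (P.4) to (P.2), and use Lemma A.2 and (P.7). This gives
$$\|b\|^2+n\int|W-A|^2+n\int h_0^2=O_p(\rho),\qquad\|e\|^2=n+O_p(\sqrt n).\tag{P.9}$$

The initial values were fitted by least squares, so $e$ is orthogonal to every solution of $\theta(L)v_i=0$, $k<i\le n$. The vectors $(W_{i+m})_{i=1}^n$, $m\ge0$, are such solutions. Therefore, if $e$ is extended by zeros, $\overline W(L)e$ vanishes outside $1,\dots,n$. With $u=T(W)'e$, it follows that
$$e'T(f^2|W|^2)e=u'T(f^2)u\ge\|T(f)u\|^2.\tag{P.10}$$
Put $\varepsilon^\circ=T(f)u$. By (P.1),
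$$\varepsilon^\circ-\varepsilon=\{T(f)T(W)'T(W)-I\}\varepsilon+T(f)T(W)'b.$$
Hence (P.4), (P.8) and (P.9) give $\|\varepsilon^\circ-\varepsilon\|^2=O_p(\rho)$.

*Step 2: the short lags estimate $A$.* Let $H_0=T(W)T(f^2)T(W)'-T(f)$. By (P.10), $e'T(h_0)e=e'H_0e$. By (P.8) and (P.9),
$$\|H_0\|\le C,\qquad\|H_0\|_F^2=O_p(\rho),\qquad\operatorname{tr}H_0=n\int h_0+O_p(\rho).$$
Substituting $e=z+r$ and using Lemma A.1, we obtain
$$e'T(h_0)e-\|e\|^2\int h_0=O_p(\rho).$$

For $1\le l\le\tau$, apply Lemma A.4(b) with $B=1\pm\eta_0M^{-2}|a|^2\cos l\lambda$, $J=4\tau$ and $t=n^{-1/2}$. Here $h=h_0\mp\eta_0M^{-2}\cos l\lambda$, so $\int h=o_p(1)$. Using both signs and the last display gives
$$\max_{1\le l\le\tau}|e'T(\cos l\lambda)e|=O_p(\sqrt n\,\tau C_n).$$
On the other hand, (P.2) and (P.3) give, uniformly in these $l$,
$$e'T(\cos l\lambda)e=2\operatorname{tr}\{T(\cos l\lambda)T(V-1)\}+O_p(\sqrt{n\log n}),$$
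and the first term on the right equals $(n-l)V_l$. Thus $\max_{1\le l\le\tau}|V_l|=O_p(\tau C_n/\sqrt n)$.

Since $W-A=A(V-1)$ and $\sum|A_l|<\infty$, both $\|\hat A-A\|_\infty$ and $\|\hat f-f\|_\infty$ are $O_p(\tau^2C_n/\sqrt n)$. By (2.4) and (P.6),
$$\|\hat\mu-\mu\|\le\|\varepsilon^\circ-\varepsilon\|+O_p(\tau^2C_n).\tag{P.11}$$
This proves the first assertion of the theorem.

*Step 3: the competing filter.* Put $B=1-F$. Let $\tilde y$ be $\tilde\mu$ plus the vector $\varepsilon-X\delta$ extended by zeros. It agrees with $y-X\hat\beta$ on $1,\dots,n$. Define
$$\varepsilon^*=\Pi B(L)\tilde y=T(B)(\varepsilon-X\delta)+b^*,\qquad b^*=\Pi B(L)\tilde\mu.$$
By (P.8), $\mathrm E\|b^*-T(F)\varepsilon\|^2\le R(F,\tilde\mu)+C(j+1)$. Gaussian concentration and (P.6) give
$$\|\varepsilon^*-\varepsilon\|^2\le R(F,\tilde\mu)+O_p(\Delta).\tag{P.12}$$

Consider
$$v=T(\tilde fB)e-T(W)T(\tilde f)\varepsilon^*.$$
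Write $B=p_1/q_1$ and $\tilde f=p_2/q_2$, with polynomials in $\zeta$ of degrees at most $2j$ and $2\tau$, respectively. Put $p=p_1p_2$, $q=q_1q_2$ and $J=2j+2\tau$. At the coordinates $J<i\le n$,
$$q(L)T(\tilde fB)e=p(L)e,\qquad q(L)T(\tilde f)\varepsilon^*=p(L)\tilde y.$$
At the coordinates $k+J<i\le n$, equation (2.2) therefore gives
$$(\theta q)(L)v=p(L)\{\theta(L)e-\phi(L)\tilde y\}=0.$$

By the bounds on $r$, $\xi$ and $\varepsilon^*-\varepsilon$, the vector $v$ is within $O_p(\sqrt\rho)$ of
$$\{T(fB)-T(W)T(f)T(1/A)\}z.$$
The matrix in braces has bounded operator norm. By (P.8) and (P.9), its squared Frobenius norm is at most $Cn\int|1-F-V|^2+C(k+j+1)=O_p(\rho)$. So $\|v\|^2=O_p(\rho)$ by (P.4). Lemma A.4(a) now gives $e'v=O_p(\sqrt{\rho JC_n})$, that is,
$$e'T(fB)e=\langle\varepsilon^\circ,\varepsilon^*\rangle+O_p(\Delta).$$

*Step 4: use of the criterion.* Let $h=f(f|W|^2-B)=h_0+fF$. Then $n\int h^2=O_p(\rho)$. The usual bound for the maximal periodogram is $\sup_{|\zeta|=1}|\sum_{i=1}^nz_i\zeta^i|^2=O_p(n\log n)$. It gives
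$$e'T(h^2)e\le2z'T(h^2)z+C\|r\|^2=O_p(\rho\log n).$$
Apply Lemma A.4(b) with $J=j+2\tau$ and $t=n^{-\eta/2}$. Since $(\|e\|^2-n)\int h=O_p(\sqrt\rho)$, we get $e'T(h)e\le n\int h+O_p(\Delta)$. Together with (P.10) and Step 3, this yields
$$\langle\varepsilon^\circ,\varepsilon^\circ-\varepsilon^*\rangle\le n\int h+O_p(\Delta).\tag{P.13}$$

*Step 5: comparison with the true errors.* We have $\varepsilon^\circ-\varepsilon^*=H_1\varepsilon+v_1$, where
$$H_1=T(f)T(W)'T(W)-T(B),\qquad v_1=T(f)T(W)'b-b^*+T(B)X\delta.$$
Here $\|H_1\|\le C$ and $\|H_1\|_F^2+\|v_1\|^2=O_p(\rho)$. Apply (P.3) conditionally on $X$, with $\varepsilon=T(f)^{1/2}Z$, and then use (P.8):
$$\langle\varepsilon,\varepsilon^\circ-\varepsilon^*\rangle=\operatorname{tr}\{H_1T(f)\}+O_p(\Delta)=n\int h+O_p(\Delta).\tag{P.14}$$
Subtracting (P.14) from (P.13) gives
$$\|\varepsilon^\circ-\varepsilon\|^2\le\langle\varepsilon^\circ-\varepsilon,\varepsilon^*-\varepsilon\rangle+O_p(\Delta).$$
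Hence $\|\varepsilon^\circ-\varepsilon\|^2\le\|\varepsilon^*-\varepsilon\|^2+O_p(\Delta)$. With (P.11) and (P.12), this proves (2.7). ∎

*Proof of Theorem 2.3.* For (2.8) it suffices to treat an arbitrary sequence of functions in $\mathcal W(s,Q)$. Continue each beyond the endpoints by its Taylor polynomials of degree $s-1$, and put $\tilde\mu_i=\alpha(i/n)$. An $s$th difference equals $n^{-s}$ times an average of $\alpha^{(s)}$ against a cardinal B-spline. The translates of that spline sum to one, so Jensen's inequality gives
$$\|(1-L)^s\tilde\mu\|^2\le n^{1-2s}\int_{\mathbb R}(\alpha^{(s)})^2dt.\tag{P.15}$$
The last integral is at most $Q$.

Fix a small $\epsilon_1>0$. By Weierstrass's theorem, there is a polynomial $p(t)$ in the variable $1/(1+t^2)$ such that
$$\epsilon_1\le p(t)-(|t|^s-t^{2s})_+\le2\epsilon_1,\qquad t\in\mathbb R.$$
The function $g(t)=t^{2s}/(t^{2s}+p(t))$ satisfies
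$$g\le\min(1,|t|^s,t^{2s}/\epsilon_1),\qquad1/g\le1+t^{-2s}.$$
As $\epsilon_1\to0$, dominated convergence gives
$$\int_{\mathbb R}(1-g)^2dt\to\int_{\mathbb R}(1-|t|^s)_+^2dt=\frac{4s^2}{(s+1)(2s+1)}.$$

Define $N$, $\nu$ and a rational filter $F$ of fixed order by
$$N^{2s+1}=\frac{\pi(s+1)(2s+1)Qn}{s\,\omega^2},\qquad\nu=N/n,\qquad1-F=g(|1-\zeta|/\nu).$$
By (P.15) and the substitution $\lambda=\nu t$,
$$R(F,\tilde\mu)\le nQN^{-2s}+(1+o(1))\frac{\omega^2N}{2\pi}\int_{\mathbb R}(1-g)^2dt.$$
With the limiting value of the integral, the right side is asymptotic to $\omega^2Ns/\{\pi(s+1)\}=P_n$. So $R(F,\tilde\mu)\le(1+\epsilon/2)P_n$ for small $\epsilon_1$ and large $n$.

Let $U$ be the rational spectral factor with $U(0)=1$ and $|U|^2=\kappa(1-F)$ that has no zeros or poles in the open disc. Then $\log\kappa=-\int\log(1-F)=O(\nu)$ and $|U|\le C|1-\zeta|^s\nu^{-s}$. Lemma A.3 and (P.15) give $K_n=O(N)$. Theorem 2.2 with $\rho_n=N$ proves (2.8).

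For (2.9), put $t_l=2\pi l/N$ and take the random trend
$$\alpha(t)=\sqrt{2/n}\sum_{0<t_l<1}(\gamma_l\cos2\pi lt+\gamma_l'\sin2\pi lt).$$
The coefficients are independent centred Gaussian variables, with $\gamma_l$ and $\gamma_l'$ of variance $(1-\epsilon/2)\omega^2(t_l^{-s}-1)$. The mean of $\int_0^1(\alpha^{(s)})^2dt$ tends to $(1-\epsilon/2)Q$, and its variance is $O(1/N)$. Thus $\alpha\in\mathcal W(s,Q)$ with probability tending to one.

The sampled trigonometric vectors are orthonormal. A unit vector $v$ in their span has $\|T(1-\zeta)v\|\le C\sqrt{N/n}$. Since $\sum l|A_l|<\infty$, we have, uniformly in such $v$,
$$v'T(f)^{-1}v\le\|T(A)v\|^2=\omega^{-2}+o(1).$$
Given the data and $\beta$, the coefficients are therefore Gaussian, with covariance at least the diagonal matrix with entries $(1-o(1))(1-\epsilon/2)\omega^2(1-t_l^s)$, each repeated twice. These entries are bounded, and their sum is asymptotic to $(1-\epsilon/2)P_n$. By the inequalities of Anderson and Chebyshev, the posterior probability of any ball of squared radius $(1-\epsilon)P_n$ tends to zero, uniformly in its centre. This proves (2.9). ∎

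*Proof of Theorem 2.4.* We approximate $F=F_n$ by a rational filter and then bound $K_n$. Fix a small $\epsilon$ with $1/\epsilon$ an integer, and put
$$F_1=\epsilon^2\sum_{l=1}^{\epsilon^{-2}}1_{E_l},\qquad E_l=\{F>\max(\epsilon,(l-1)\epsilon^2)\}.$$
Then $F_1\le(1+\epsilon)F$ and $1-F_1\le(1-F)/(1-\epsilon)$. Up to finitely many points, each $E_l$ is a symmetric union of at most $J_n$ arcs. Its length is at most $2\pi\epsilon^{-2}\int F^2$, which tends to zero.

For such an arc $I$, with centre $\lambda_I$ and half-length $w_I$, let
$$g_I(\lambda)=\Bigg[1+\Big\{\frac{\sin((\lambda-\lambda_I)/2)}{\sin((1+\epsilon^4)w_I/2)}\Big\}^{2\tau}\Bigg]^{-1}.$$
For large $n$, we have $1-g_I\le\exp(-c\epsilon^4\tau)$ on $I$. The integral of $g_I$ outside $I$ is at most $C(\epsilon^4+1/\tau)w_I$. Define
$$F_2=\epsilon^2\sum_l\Big\{1-\prod_{I\subset E_l}(1-g_I)\Big\},$$
where the product is over the arcs of $E_l$. This is a rational filter of order $O(J_n\tau)$. For large $n$,
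$$1-F_2\le1-F_1+\exp(-c\epsilon^4\tau),\qquad\int(F_2-F_1)_+^2\le C\epsilon^2\int F^2.$$
Since $\|\tilde\mu\|\le n^{c_0}$ and $f$ is bounded above and below, $R(F_2,\tilde\mu)\le(1+C\epsilon)R_n$.

Next put
$$B=\frac{(1-F_2^2)^2+n^{-2c_0}}{1+n^{-2c_0}}.$$
Treating $F_2^2\le1/2$ and $F_2^2>1/2$ separately gives $-\log B\le CF_2^2\log n$. The spectral factor $U$ with $U(0)=1$ and $|U|^2=\kappa B$ therefore satisfies $n(\kappa-1)=O(R_n\log n)$. Since $B\le4(1-F_2)^2+n^{-2c_0}$, it also satisfies $\|U(L)\tilde\mu\|^2=O(R_n)$. By Lemma A.3, $K_n=O(R_n\log n)$.

Apply Theorem 2.2 to $F_2$, with $\rho_n=R_n\log n$ and $\eta/2$ in place of $\eta$. The remainder is $O_p(R_n\sqrt{\log^3n/C_n})=o_p(R_n)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎
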